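\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin={2cm,2cm}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\smallskip}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tO}{\widetilde O}
\numberwithin{equation}{section}

\begin{document}

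\title{The minimax exponent for the stability index of SDEs with unknown bounded
time-dependent drift and symmetric $\alpha$-stable noise, $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution of $dX_t=f(t,X_t)\,dt+dL_t$ is observed at $n$ equidistant times in $[0,1]$. The noise $L$ is symmetric $\alpha$-stable with $\alpha\in(0,1)$, and the only quantitative information on the time-dependent drift $f$ is a bound on $|f|$. We prove that the best accuracy with which $\alpha$ can be estimated, uniformly in $f$, is $n^{-r(\alpha)+o(1)}$, where
\[
r(\alpha)=\max\Big\{\frac{\alpha}{2+\alpha},\ \frac{4\alpha-2}{2\alpha+3}\Big\}.
\]
The parametric rate is thus out of reach, and there is a phase transition at $\alpha_*=(\sqrt{41}-3)/4\approx0.85$. For $\alpha\le\alpha_*$ the exponent is the same as for a Lipschitz perturbation that may depend on the whole path of the noise. For $\alpha_*<\alpha<1$ it is strictly larger. The lower bound comes from a multiscale drift that uses the position of the process as a memory.
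\end{abstract}

\section{Introduction}

Time series with abrupt changes are often modelled by differential equations with heavy-tailed noise. A well-known example is Ditlevsen's description \cite{Dit} of the Greenland ice-core record by an equation of the form
\be\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+L_t
\ee
with an $\alpha$-stable L\'evy process $L$. In such applications little is known about $f$, and one would like to find $\alpha$ without modelling the drift. Hein, Imkeller and Pavlyukevich \cite{HIP} proposed to use the power variations $\sum_i|X_{i/n}-X_{(i-1)/n}|^p$. They showed that, for suitable $p$, the limit law is unaffected by a locally bounded drift $f(t,x)$, and more generally by a Lipschitz perturbation with arbitrary dependence on $L$. For the ice core they obtained $\alpha\approx0.7$.\par\smallskip

We ask how accurate any method can be that assumes so little about the drift. We treat symmetric noise and the range $\alpha<1$, which contains the estimate just quoted. The optimal error is $n^{-r(\alpha)+o(1)}$, where
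\be\label{eq:r}
r(\alpha)=\begin{cases}\dfrac{\alpha}{2+\alpha},&0<\alpha\le\alpha_*,\\[2mm]
\dfrac{4\alpha-2}{2\alpha+3},&\alpha_*\le\alpha<1,\end{cases}
\qquad\alpha_*=\frac{\sqrt{41}-3}{4}.
\ee
For example, $r(0.7)=7/27$, whereas parametric models have the exponent $1/2$.\par\smallskip

The two branches have the following heuristic explanation. There are about $u^{-\alpha}$ jumps of size $u$, and a Lipschitz perturbation changes each observed size by a fraction $1/(nu)$ at most. Equating this with the sampling error $u^{\alpha/2}$ gives the first branch. To cause such a bias, however, the perturbation must know where a jump came from, and a drift $f(t,x)$ sees only where it lands. For $\alpha<1$ the drift is faster than the noise on small scales, so it can herd the process onto a sparse set of moving tracks. The landing point then reveals the jump.

The herding needs a time of order $v$ to recover from a jump of size $v$. About $v^{1-2\alpha}$ jumps of size $v$ fall into these recovery periods. They can be used in a way that leaves only a second order bias $(nv)^{-2}$. Equating this with $v^{\alpha-1/2}$ gives the second branch.\par\smallskip

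Section~\ref{s:main} states the results and relates them to earlier work. Section~\ref{s:est} constructs the estimators. The lower bound takes three sections: we compare transition densities in Section~\ref{s:step}, build the drift in Section~\ref{s:drift}, and compare the laws of the samples in Section~\ref{s:laws}. Section~\ref{s:lip} deals with general Lipschitz perturbations.

Throughout, $\chi$ is a smooth even function with $\bI_{[-1,1]}\le\chi\le\bI_{[-2,2]}$, and $\Delta L_s$ is the jump of $L$ at time $s$. The letter $C$ stands for positive constants independent of $n$, and $a\asymp b$ means $b/C\le a\le Cb$. The number $n$ is always assumed large.

\section{Setting and main results}\label{s:main}

Let $L$ be the symmetric stable L\'evy process with L\'evy measure
\[
\nu(dz)=c\alpha|z|^{-1-\alpha}dz,\qquad\alpha\in(0,1),\quad c>0.
\]
We call $c$ the \emph{intensity}, so that $\nu((z,\infty))=cz^{-\alpha}$. For $K>0$ let $\cB_K$ be the set of Borel functions $f:[0,1]\times\bR\to[-K,K]$ that are Lipschitz in $x$, uniformly in $t$. No bound is imposed on the Lipschitz constant. The Lipschitz property only serves to give \eqref{eq:sde} a unique strong solution. The starting point is fixed, the sample is $(X_{i/n})_{0\le i\le n}$, and its law is denoted by $\P_{\alpha,c,f}$.

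Our main result is the lower bound. It holds even if the intensity is known and $K$ is small.

\begin{thm}\label{thm:low}
Let $\alpha\in(0,1)$, $c,K>0$, $r'\in(r(\alpha),1/2)$ and $\alpha_n=\alpha+n^{-r'}$. There are random elements $f_{0,n},f_{1,n}$ of $\cB_K$ such that the total variation distance between the mixtures $\E\,\P_{\alpha,c,f_{0,n}}$ and $\E\,\P_{\alpha_n,c,f_{1,n}}$ tends to zero. Consequently, all estimators $\hat\alpha_n$ satisfy
\[
\liminf_{n\to\infty}\ \max_{a\in\{\alpha,\alpha_n\}}\ \sup_{f\in\cB_K}
\P_{a,c,f}\big(|\hat\alpha_n-a|\ge\tfrac12n^{-r'}\big)\ge\tfrac12.
\]
\end{thm}

The exponent $r(\alpha)$ is attained, with unknown intensity and without logarithmic loss.

\begin{thm}\label{thm:up}
Let $\Theta\subset(0,1)\times(0,\infty)$ be compact and $K>0$. There are estimators $\hat\alpha_n$ such that $n^{r(\alpha)}(\hat\alpha_n-\alpha)$ is bounded in $\P_{\alpha,c,f}$-probability as $n\to\infty$, uniformly in $(\alpha,c)\in\Theta$ and $f\in\cB_K$.
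\end{thm}

Since $r$ is increasing, the two theorems combine as follows.

\begin{cor}
Let $\Theta=[\alpha_1,\alpha_2]\times[c_1,c_2]$ with $0<\alpha_1<\alpha_2<1$ and $0<c_1\le c_2$. Let $e_n$ be the infimum of all $e$ for which some estimator satisfies $\P_{\alpha,c,f}(|\hat\alpha_n-\alpha|\le e)\ge3/4$ on $\Theta\times\cB_K$. Then $e_n=n^{-r(\alpha_1)+o(1)}$.
\end{cor}

To interpret the threshold $\alpha_*$, we also consider sums $X=Y+L$ as in \cite{HIP}, with no restriction on the dependence between $Y$ and $L$. This case is much simpler.

\begin{thm}\label{thm:lip}
Let $X=Y+L$, where $Y$ is any process with $K$-Lipschitz paths. There are estimators for which $n^{\alpha/(2+\alpha)}(\hat\alpha_n-\alpha)$ is bounded in probability, uniformly in $Y$ and in $(\alpha,c)$ from compact subsets of $(0,1)\times(0,\infty)$. Conversely, for every such $(\alpha,c)$ there are $\kappa>0$, $c_n\to c$ and perturbations for which the laws of the sample under $(\alpha,c)$ and under $(\alpha+\kappa n^{-\alpha/(2+\alpha)},c_n)$ are eventually within $1/4$ in total variation.
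\end{thm}

Thus, for $\alpha<1$, knowing that the perturbation comes from a drift $f(t,X_t)$ improves the exponent exactly when $\alpha>\alpha_*$. The drifts in Theorem~\ref{thm:low} depend on time and on $n$. The theorem makes no assertion about autonomous drifts or about one fixed smooth drift, and it leaves a factor $n^{o(1)}$ undetermined.\par\smallskip

The rate $n^{-1/2}$ is known to be attainable when the drift has more structure. Brouste and Masuda \cite{BM} proved that it is optimal for constant drift and unknown scale. Cl\'ement and Gloter \cite{CG} treated SDEs with parametric coefficients, and Todorov \cite{Tod} obtained this rate for $\alpha>1$ when the drift is an It\^o semimartingale. Kulyk and Masuda \cite{KM}, in their work on autonomous H\"older drifts, use an estimator of $\alpha$ with some polynomial rate. Slower rates caused by a Brownian component are studied in \cite{AJ,Bull,Mies}. Minimax problems over bounded classes of semimartingales were considered, for the volatility, by Jacod and Rei\ss\ \cite{JR}. We know of no published lower bound for the present problem beyond the parametric one.

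The counting statistic of Section~\ref{ss:count} is that of A\"\i t-Sahalia and Jacod \cite{AJ}. Section~\ref{ss:iv} adapts the classical idea of an instrumental variable. The comparison of two mixtures is Le Cam's method, see \cite[Chapter~2]{Tsy}. Behind Lemma~\ref{lem:space} is the fact, familiar from multiplicative chaos \cite{Kah}, that random distortions on all scales change a scaling exponent. That an irregular drift can dominate noise of index $\alpha<1$ goes back to \cite{TTW}.

\section{Estimation of the stability index}\label{s:est}

We shall use three facts about the process $L$ with index $\alpha$ and intensity $\rho$. They hold uniformly for $\alpha$ in compact subsets of $(0,1)$. First, by subadditivity,
\be\label{eq:F1}
\E\min\Big\{1,\frac1u\sum_{s\le t}|\Delta L_s|\Big\}\le C\rho tu^{-\alpha}.
\ee
Second, the series for stable densities \cite[XVII.6]{Fel} gives, with a smooth function $c_2$,
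\be\label{eq:F2}
\P(L_t>z)=y+c_2(\alpha)y^2+O(y^3),\qquad y=\rho tz^{-\alpha}\to0,
\ee
and in the same regime the density of $L_t$ at $z$ is $\asymp\rho tz^{-1-\alpha}$. Third, let $\Sigma=\sum_{s\le t}g(\Delta L_s)$ with $0\le g\le1$ and $\E\Sigma\le1$. Then $\E e^{\theta\Sigma}\le\exp(e^\theta\E\Sigma)$ for $\theta\ge0$, and the choice $e^\theta=1/\E\Sigma$ yields
\be\label{eq:F3}
\P(\Sigma\ge M)\le e\,(\E\Sigma)^M.
\ee
The rest of this section proves Theorem~\ref{thm:up}. All bounds are uniform on $\Theta\times\cB_K$, and the notation is local to the section.

\subsection{Estimation for $\alpha\le\alpha_*$}\label{ss:count}

Let $N(u)$ be the number of increments of modulus greater than $u$ in the first half of the sample. It lies between the corresponding counts for $L$ with thresholds $u\pm K/n$, and these are binomial. If $u\to0$ and $nu\to\infty$, then \eqref{eq:F2} and Chebyshev's inequality give
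\be\label{eq:count}
N(u)=cu^{-\alpha}\Big(1+O_\P\Big(\frac1{nu}+u^{\alpha/2}\Big)\Big),\qquad
\hat\alpha(u):=\log_2\frac{N(u)}{N(2u)}=\alpha+O_\P\Big(\frac1{nu}+u^{\alpha/2}\Big).
\ee
With $u=n^{-0.7}$ define the pilot estimators $\tilde\alpha=\hat\alpha(u)$ and $\tilde c=u^{\tilde\alpha}N(u)$. With probability tending to one,
\be\label{eq:pilot}
|\tilde\alpha-\alpha|\le1/\log n,\qquad\text{and}\qquad|\tilde\alpha-\alpha|+|\tilde c-c|\le n^{-1/4}\quad\text{if }\alpha\ge0.8.
\ee
On this event, replacing $\alpha$ by $\tilde\alpha$ in the powers of $n$ below changes them by bounded factors.

Now let $u$ be the power of two nearest to $n^{-2/(2+\tilde\alpha)}$. On \eqref{eq:pilot} it is one of boundedly many deterministic values of order $n^{-2/(2+\alpha)}$. Hence $\hat\alpha(u)-\alpha=O_\P(n^{-\alpha/(2+\alpha)})$. We take this estimator if $\tilde\alpha\le\alpha_*$.

\subsection{Estimation for $\alpha>\alpha_*$}\label{ss:iv}

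Suppose that $\tilde\alpha>\alpha_*$ and that \eqref{eq:pilot} holds. We condition on the first half of the time interval and work with the second. Put $v=n^{-4/(2\tilde\alpha+3)}$ and replace $X_t$ by $X_{vt}/v$. The drift is still bounded by $K$. The sampling step becomes $h=1/(nv)\ge n^{-1/5}$ and the intensity becomes $\rho=cv^{1-\alpha}$. With $\tilde\rho=\tilde cv^{1-\tilde\alpha}$ we have
\be\label{eq:pilot2}
|\tilde\alpha-\alpha|+|\tilde\rho/\rho-1|\le h.
\ee
Divide the time into $m\asymp1/v$ windows whose length $\tau\in[\frac1{16K},\frac1{8K}]$ is a multiple of $h$. In each window we measure time and space from its initial point and write $x_i=X_{ih}$, $\Delta_i=x_i-x_{i-1}$. In the next two lemmas, expectations are conditional on the past of the window.

The instrument records the direction of an earlier large jump. Let $\iota$ be an odd Lipschitz function with $\bI_{[5/4,7/4]}\le\iota\le\bI_{[1,2]}$ on $\bR_+$. For a constant $M\ge2$ put
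\[
U_i=\sum_{j\le i}\Delta_j\big(1-\chi(M\Delta_j)\big),\qquad w_i=\iota(U_i)\,\bI_{\{|x_i-U_i|\le1/2\}}.
\]

\begin{lem}\label{lem:w}
If $M=M(\Theta)$ is large enough, then $|\E w_i|\le C\rho h$ and $\E|w_i|\le C\rho$. For $ih\ge\tau/2$ also $\E|w_i|\ge\rho/C$.
\end{lem}

\begin{proof}
We have $|x_i-U_i|\le K\tau+\sum_{s\le\tau}\min\{|\Delta L_s|,3/M\}$. By \eqref{eq:F3}, this exceeds $1/2$ with probability at most $C\rho^{M/8}$. Since $\rho$ is bounded by a negative power of $n$, the last expression is at most $C\rho h$ for large $M$.

Let $U_i^0$ be defined like $U_i$, with the increments of $L$. Then $|U_i-U_i^0|$ is at most $Ch$ times the number of those increments that exceed $1/(2M)$ in modulus. Hence $\E|w_i-\iota(U_i^0)|\le C\rho h$. By symmetry $\E\iota(U_i^0)=0$, and $\P(U_i^0\ne0)\le C\rho$. Finally, $\iota(U_i^0)=1$ if one of the first $i$ increments of $L$ lies in $[5/4,7/4]$ and the others in $[-1/M,1/M]$. For $ih\ge\tau/2$ this has probability at least $\rho/C$.
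\end{proof}

Next we need a function of one step whose first order bias does not depend on the starting point. Fix a smooth $\varphi\ge0$, $\varphi\not\equiv0$, supported in $[5,6]$. For $|x|\le3$ put
\[
H(x,y)=\int_5^6\bI_{\{z<y\}}\varphi''(z)(z-x)^{1+\tilde\alpha}dz,\qquad
\Xi(x)=\int_5^6\varphi(z)\Big(\frac1{z-x}-\frac1z\Big)dz.
\]
Let $e(x)=\E H(x,x+L_h)$, and let $\tilde e(x)$ be the same expectation under the parameters $(\tilde\alpha,\tilde\rho)$. Put $\xi_i=H(x_i,x_{i+1})-\tilde e(x_i)$ if $|x_i|\le3$, and $\xi_i=0$ otherwise.

\begin{lem}\label{lem:xi}
There are numbers $\mu_i=O(\rho h^2)$, determined at the start of the window, such that on $\{|x_i|\le3\}$
\[
\E(\xi_i\mid\cF_{ih})=\mu_i+\rho h(\tilde\alpha-\alpha)\Xi(x_i)+O(\rho h^3),\qquad\E(\xi_i^2\mid\cF_{ih})\le C\rho h.
\]
Here $(\cF_t)$ is the filtration of $L$.
\end{lem}

\begin{proof}
Move the time origin to $ih$ and write $x=x_i$. The second bound holds because $H$ is bounded and $H(x,X_h)=0$ unless $L_h\ge1$. By \eqref{eq:F2},
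\[
e(x)=\rho h\int\varphi''(z)(z-x)^{1+\tilde\alpha-\alpha}dz
+c_2(\alpha)\rho^2h^2\int\varphi''(z)(z-x)^{1+\tilde\alpha-2\alpha}dz+O(\rho^3h^3).
\]
We have $\int\varphi''(z)(z-x)\,dz=0$ and $\int\varphi''(z)(z-x)\log(z-x)\,dz=\int\varphi(z)(z-x)^{-1}dz$. Together with \eqref{eq:pilot2} this gives
\be\label{eq:ee}
e(x)-\tilde e(x)=\rho h(\tilde\alpha-\alpha)\Big(\Xi(x)+\int\frac{\varphi(z)}z\,dz\Big)+O(\rho h^3).
\ee

It remains to find the effect of the drift. Let $Y_s=X_s-x-L_s$, so that $|Y_s|\le Kh$ for $s\le h$, and let $G(z)=\partial_yH(x,x+z)$. By Taylor's formula,
\[
\E H(x,X_h)-e(x)=\E[Y_hG(L_h)]+O(\rho h^3).
\]
The function $G$ is smooth and supported in $[2,9]$, so $|G(a+z)-G(a)-G(z)|\le C\min\{1,|a|\}\min\{1,|z|\}$. Summing over the jumps and using \eqref{eq:F1}, we get $\E|G(L_h)-\sum_{s\le h}G(\Delta L_s)|\le C\rho^2h^2$.

Let $y_s(z)$ be the expected integral of the drift over $[s,h]$ for the solution that starts from $z$ at time $s$. It is bounded by $Kh$ and does not depend on $x$. The strong Markov property and the compensation formula give
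\[
\E\Big[Y_h\sum_{s\le h}G(\Delta L_s)\Big]
=\alpha\rho\int_0^h\E\int\varphi''(x+z)\,z^{\tilde\alpha-\alpha}\big(Y_s+y_s(X_s+z)\big)\,dz\,ds.
\]
By \eqref{eq:pilot2} and $\E\min\{1,|X_s-x|\}\le Ch$, replacing $\varphi''(x+z)z^{\tilde\alpha-\alpha}$ by $\varphi''(X_s+z)$ costs $O(\rho h^3)$. The term with $Y_s$ then vanishes, and we are left with $\alpha\rho\int_0^h\int\varphi''(z)y_s(z)\,dz\,ds$. This number is $O(\rho h^2)$ and independent of $x$. Adding the part of \eqref{eq:ee} that contains $\int\varphi(z)z^{-1}dz$ defines $\mu_i$.
\end{proof}

Summing over all windows and all steps with $w_i\ne0$, we define
\[
\hat\alpha_n=\tilde\alpha-\frac{\sum w_i\xi_i}{\tilde\rho h\sum w_i\Xi(x_i)}.
\]
If $w_i\neq0$, then $1/2\le|x_i|\le5/2$ and $x_i$ has the sign of $w_i$, so $w_i\Xi(x_i)\asymp|w_i|$. By Lemma~\ref{lem:w}, each window contributes to $h\sum w_i\Xi(x_i)$ a term in $[0,C]$ with conditional mean $\asymp\rho$. Since $m\rho\to\infty$, this sum is at least $m\rho/C$ with probability tending to one.

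Write $\sum w_i\xi_i=\rho h(\tilde\alpha-\alpha)\sum w_i\Xi(x_i)+R$. The remainder $R$ has three parts. The martingale $\sum w_i(\xi_i-\E(\xi_i\mid\cF_{ih}))$ has variance $O(m\rho^2)$. In $\sum w_i\mu_i$ each window contributes $O(\rho h)$, with conditional mean $O(\rho^2h^2)$. The error terms of Lemma~\ref{lem:xi} add $O_\P(m\rho^2h^2)$. Hence $R=O_\P(\sqrt m\rho+m\rho^2h^2)$, and
\[
\hat\alpha_n-\alpha=(\tilde\alpha-\alpha)\Big(1-\frac\rho{\tilde\rho}\Big)+O_\P\Big(\frac1{\sqrt m\,\rho}+h^2\Big)=O_\P(v^{\alpha-1/2}+h^2).
\]
Both terms are of order $n^{-(4\alpha-2)/(2\alpha+3)}$. This proves Theorem~\ref{thm:up}.

\section{Comparison of the transition densities}\label{s:step}

\subsection{Scales and notation}

In Sections~\ref{s:step}--\ref{s:laws} we fix $\alpha,c,K,r'$ as in Theorem~\ref{thm:low} and replace $X_t$ by $nX_{t/n}$. The drift bound is unchanged, and the process is observed at the times $0,1,\dots,n$. Let $J\ge3$ be a large integer, and put
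\[
\e=n^{-r'},\qquad\rho=cn^{\alpha-1},\qquad\delta=\frac{r'}{2J}.
\]
Choose powers of nine $B\asymp n^\delta$ and $V\asymp\e^{-1/2}/B$. Constants $C$ may depend on $J$ and on the order of a derivative. We write $a\preceq b$ or $a=\tO(b)$ if $|a|\le Cn^{C_0\delta}b$, where $C_0$ \emph{depends only on $\alpha$}. The factors $n^{C_0\delta}$ are harmless once $J$ is large enough.

Under hypothesis $0$ the L\'evy measure has the tail $\rho z^{-\alpha}$. For the index $\alpha+\e$ the tail is $\rho z^{-\alpha}(n/z)^\e$. Under hypothesis $1$ we use instead the symmetric L\'evy measure with the decreasing tail
\[
\rho z^{-\alpha}e^{\e\gamma(z)},\qquad\gamma(z)=\chi(z/n^2)\log(n/|z|).
\]
This only modifies jumps larger than $n^2$. They occur before time $n$ with probability $O(n^{-\alpha})$, so the modification does not affect the theorem. We also put
\[
\psi(z)=-\frac z\alpha\gamma(z)\big(1-\chi(2z/V)\big),\qquad
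\omega(z)=(1+z^2)^{-(1+\alpha)/2},\qquad
Dg(x,z)=\frac{g(x+z)-g(x)}z.
\]
Then $|\partial^l\psi|\le CV^{1-l}\log n$ for $l\ge1$. A pair of smooth functions $(b,\eta)$ is called \emph{admissible} if
\be\label{eq:adm}
|b|+\e|\eta|\le C/B,\qquad|\partial^lb|\le CV^{-l},\qquad|\partial^l\eta|\le CV^{1-l}\log n\quad(l\ge1).
\ee

We specify the drift on one sampling interval $[0,1]$ through its flow. Let $W$ be independent of $L$, with a smooth even density $w$ that is supported in $[-K/2,K/2]$ and positive on $[-K/4,K/4]$. Given small functions $a_s$ with $a_0=a_1=0$ and small derivatives, put
\be\label{eq:flow}
\Psi_s(x)=x+sW+sb(x)+a_s(x),\qquad f(s,\Psi_s(x))=\partial_s\Psi_s(x).
\ee
The process $U_s=\Psi_s^{-1}(X_s)$ moves only by jumps, which are determined by $\Psi_s(U_s)-\Psi_s(U_{s-})=\Delta L_s$. In particular $U$ does not depend on $W$. Since $X_1=U_1+b(U_1)+W$, the transition density from $x$ to $y$ equals
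\[
\E\,G_y(U_1),\qquad\text{where }U_0=x,\quad G_y(u)=w(y-u-b(u)).
\]
Let $q(x,y)$ be this density for $a_s=0$ and the noise of hypothesis $0$. For a function $m(x,z)$ define
\[
A[m]G(x)=\rho\int G'(x+z)\sgn(z)|z|^{-\alpha}m(x,z)\,dz.
\]
Then $A=A[1]$ generates the semigroup $P_s$ of the noise of hypothesis $0$. Finally, put
\[
m_\eta(x,z)=\big(1-\chi(z/V)\big)\big(\gamma(z)+\alpha D\eta(x,z)\big),\qquad
\cR_\eta(x,y)=\int_0^1P_sA[m_\eta]P_{1-s}G_y(x)\,ds.
\]
Note that $\cR_\eta$ is affine in $\eta$. The next proposition says that the difference between the hypotheses can be removed on all jumps smaller than $V$.

\begin{prop}\label{prop:step}
Let $(b,\eta)$ be admissible. For each hypothesis $i=0,1$ there is a random family $(a_s)$, independent of $W$ and $L$, for which the drift \eqref{eq:flow} is bounded by $K$ and Lipschitz in $x$, and such that the averaged transition densities $q_i$ satisfy
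\[
q\ge\rho\omega/C,\qquad|q_i-q|\preceq\e\rho\omega,\qquad|\cR_\eta|\preceq\rho\omega,\qquad
|q_1-q_0-\e\cR_\eta|\preceq\e^{3/2}\rho\omega.
\]
Here $\omega$ stands for $\omega(x-y)$.
\end{prop}

\subsection{Jumps smaller than $V$}

We prepare the proof with three lemmas. Let $N=\lceil1/(1-\alpha)\rceil+1$, so that $\rho^{N-1}\le C/n\le C\e^{3/2}$. For fixed $y$ define
\[
|G|_l=\max_{k\le l}\sup_x\frac{|\partial^kG(x)|}{\omega(x-y)},\qquad
\|m\|=\max_{k\le N}\sup_{x,z}\frac{|\partial_x^km|+|z\partial_z\partial_x^km|}{1+|z|^{(\alpha-1)/2}}.
\]
We have $|G_y|_l\le C$ for every $l$. Also $\partial_xDg=Dg'$ and $z\partial_zDg=g'(x+z)-Dg$. Therefore the numerator in $\|Dg\|$ is at most $3\max_{1\le l\le N+1}\sup|\partial^lg|$.

\begin{lem}\label{lem:dyson}
For $l\le N$, and for all $l$ if $m=1$, we have $|A[m]G|_l\le C\rho\|m\|\,|G|_{l+1}$. If $U$ starts from $x$ and has generators $A[m_s]$ with $\|m_s\|\le C$, then for $1\le N'\le N$
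\be\label{eq:dyson}
\E G(U_1)=\sum_{k<N'}\ \int\limits_{0<s_1<\dots<s_k<1}A[m_{s_1}]\cdots A[m_{s_k}]G(x)\,ds+O\big(\rho^{N'}|G|_{N'}\,\omega(x-y)\big).
\ee
Moreover, $|P_sG|_l\le C|G|_l$ for $s\le1$.
\end{lem}

\begin{proof}
Differentiate under the integral by Leibniz' rule. On $|z|\le1$ the singularity is at most $|z|^{-(1+\alpha)/2}$, which is integrable. On $|z|>1$ integrate by parts and use $\omega*\omega\le C\omega$. This proves the first bound. Applying it to $G=\omega(\cdot-y)$, we get $\E\,\omega(U_s-y)\le C\omega(x-y)$ from Dynkin's formula and Gronwall's lemma. This gives the assertion on $P_s$. It also bounds the remainder after $N'$ iterations of Dynkin's formula, which is the integral of $\E\,A[m_{s_1}]\cdots A[m_{s_{N'}}]G(U_{s_1})$.
\end{proof}

\begin{lem}\label{lem:space}
There are a function $\gamma_0(z)$ and a signed measure $\mu$ of total variation $o(1)$ such that
\be\label{eq:space}
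\frac{\alpha(\alpha+1)}2\int(Da)^2\mu(da)=\e\big[\chi(z/V)(\gamma+\alpha D\eta)-\gamma_0\big].
\ee
The measure $\mu$ is carried by functions with $|a|\le C(\log n)^2/B$ and $|\partial^la|\preceq\e^{1/2}$ for $1\le l\le N+1$. With $M=\lceil1/\delta\rceil$ we have $|A[\gamma_0]G|_l\le C\rho n^{-1}|G|_{l+M+1}$ for all $l$.
\end{lem}

\begin{proof}
Let $u_0\in[1/B,2/B)$ be such that $V/u_0$ is a power of two. Put $\gamma_0(z)=\chi(z/u_0)\gamma(z)-\phi(z/u_0)$. Here $\phi$ is smooth, even, supported in $1\le|z|\le2$, and chosen so that $\int_0^\infty z^{k-\alpha}\gamma_0(z)\,dz=0$ for $0\le k<M$. Taking $\phi$ from a fixed $M$-dimensional space, we can make each of its derivatives $O(\log n)$. Taylor's formula for $G'$ then gives the bound on $A[\gamma_0]$, because $u_0^{M+1-\alpha}\log n\le C/n$.

Decompose $\chi(z/V)-\chi(z/u_0)$ dyadically and put $y=x+z$. Then $z^2$ times the bracket in \eqref{eq:space} is a sum of $O(\log n)$ terms $u^2F(x/u,y/u)$ with $u_0\le u\le V$. Each $F$ is symmetric, vanishes on the diagonal, is supported in $|x-y|\le2$, and is $O(\log n)$ together with each of its derivatives. The part that contains $\eta$ is a single such term, with $u=V$.

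Fourier inversion in $y-x$ gives $F(x,y)=\int\hat F(x,\xi)e^{-i\xi x}e^{i\xi y}d\xi$, where $\hat F$ and its $x$-derivatives are $O((1+|\xi|)^{-k}\log n)$ for every $k$. Taking real parts, we see that $F$ is an integral of products $g_1(x)g_2(y)$ of functions from the unit ball of $C_b^{N+1}$, against a measure of mass $O(\log n)$. By symmetrisation and polarisation, $F(x,y)=\int g(x)g(y)\,\mu_F(dg)$ for a signed measure $\mu_F$ of total variation $O(\log n)$ on the same ball. As $F$ vanishes on the diagonal,
\[
F(x,y)=-\tfrac12\int(g(y)-g(x))^2\mu_F(dg).
\]
Now substitute $a(x)=\lambda ug(x/u)$ with $\lambda=\e^{1/2}(\log n)^2$ and add up the terms. We obtain \eqref{eq:space} with a measure of total variation $O(\e(\log n)^2/\lambda^2)=o(1)$. Finally, $|a|\le\lambda V$ and $|\partial^la|\le\lambda B^{l-1}$.
\end{proof}

\begin{lem}\label{lem:time}
There is a finitely supported signed measure $\mu'$ on $C_c^\infty(0,1)$ such that $\Upsilon(s,t)=\int\theta(s)\theta(t)\,\mu'(d\theta)$ satisfies
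\[
\int_0^1\Upsilon(s,s)\pi_1(s)\,ds=\int_0^1\pi_1(s)\,ds,\qquad\iint_{s<t}\Upsilon(s,t)\pi_2(s,t)\,ds\,dt=0
\]
for all polynomials $\pi_1,\pi_2$ of degree at most $N$.
\end{lem}

\begin{proof}
These are finitely many linear conditions on the span of the functions $\theta(s)\theta(t)$, and it suffices to show that they are independent. By polarisation, the span is dense among the continuous symmetric functions that vanish on the boundary of the unit square. Suppose that for some $\pi_1,\pi_2$ the sum of the two left-hand sides vanishes on the span. Then the measure $\pi_1\,ds$ on the diagonal and the measure $\pi_2\,ds\,dt$ cancel on $\{0<s\le t<1\}$. They are mutually singular, so $\pi_1=\pi_2=0$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:step}:}
For $a_s=0$ we have $U_1+b(U_1)=x+L_1+O(1/B)$. Hence $q(x,y)\ge\P(|x+L_1-y|\le K/8)/C\ge\rho\omega/C$. The bound on $\cR_\eta$ follows from Lemma~\ref{lem:dyson}, since $\|m_\eta\|\le C\log n$.

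Under hypothesis $0$ draw $(a,\theta)$ from the positive part of $\mu\otimes\mu'$, and under hypothesis $1$ from the negative part. In both cases assign the remaining probability to $a=\theta=0$, and multiply $a$ by an independent fair sign. Put
\[
a_s=\theta(s)a+\e\Upsilon(s,s)\eta\quad\text{under hypothesis }0,\qquad
a_s=\theta(s)a\quad\text{under hypothesis }1.
\]
The construction is measurable in $\eta$. The drift is Lipschitz in $x$ and bounded by $K/2+o(1)$.

Let $d_s=sDb+Da_s$. The tails of the jump measure of $U$ show that its generator is $A[m_s]$, where $m_s=(1+d_s)^{-\alpha}$ under hypothesis $0$, and $m_s=(1+d_s)^{-\alpha}\exp(\e\gamma(z(1+d_s)))$ under hypothesis $1$. The functions $Db$, $Da$ and $\gamma(z(1+d_s))-\gamma(z)$ are $\tO(\e^{1/2})$ in the norm $\|\cdot\|$, even without its denominator. For the last one we use $(z\partial_z)^l\gamma=O(\log n)$, $l\ge1$. Also $\|e^{\e\gamma}-1-\e\gamma\|\preceq\e^2$. Taylor's formula therefore gives
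\[
m_s=(1+sDb)^{-\alpha}+m'_s+m''_s+\tO(\e^{3/2})
\]
in the norm $\|\cdot\|$, where
\[
m'_s=-\alpha(1+sDb)^{-\alpha-1}\theta(s)Da,\qquad
m''_s=\frac{\alpha(\alpha+1)}2\theta(s)^2(Da)^2+
\begin{cases}-\e\alpha\Upsilon(s,s)D\eta,&i=0,\\ \e\gamma,&i=1.\end{cases}
\]
Here $\|m_s'\|\preceq\e^{1/2}$ and $\|m_s''\|\preceq\e$.

Insert this into \eqref{eq:dyson} with $N'=N$ and $G=G_y$, and discard errors $\tO(\e^{3/2}\rho\omega)$. The products that contain only the first summand give $q$. Those with one factor $m'$ and otherwise only the first summand are odd in $a$, and vanish on averaging. There remain the products with one factor $m''$ or with two factors $m'$. They are $\tO(\e\rho\omega)$, which proves the bound on $q_i-q$.

In these remaining products we may replace $Db$ by $0$, so that all other factors equal $A$. Integrating out the times of those factors produces polynomials of degree less than $N$. In the difference $q_1-q_0$, the pair $(a,\theta)$ is integrated against $-\mu\otimes\mu'$. By Lemma~\ref{lem:time}, the products with two factors $m'$ cancel, and $\Upsilon(s,s)$ may be replaced by $1$. Thus
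\[
q_1-q_0=\sum_{j+k\le N-2}\frac{A^jA[m]A^kG_y(x)}{(j+k+1)!}+\tO(\e^{3/2}\rho\omega),\qquad
m=\e\gamma+\e\alpha D\eta-\frac{\alpha(\alpha+1)}2\int(Da)^2\mu(da).
\]
By Lemma~\ref{lem:space}, $m=\e(m_\eta+\gamma_0)$, and $\gamma_0$ contributes $O(\e\rho\omega/n)$. Expanding $P_s$ and $P_{1-s}$ in powers of $A$ shows that the contribution of $m_\eta$ is $\e\cR_\eta+\tO(\e\rho^N\omega)$.\hfill$\blacksquare$

\subsection{Jumps larger than $V$}

The remainder $\cR_\eta(x,\cdot)$ is small if $\eta$ has the shape $\psi$ around a point close to $x$.

\begin{lem}\label{lem:large}
For admissible $(b,\eta)$ we have $\int\cR_\eta(x,y)\,dy=0$ and $\int\cR_\eta^2/q\,dy\preceq\rho V^{-\alpha}$. If $\eta(u)-\eta(\hat x)=\psi(u-\hat x)$ for $|u-\hat x|\le R$, then
\[
\int\frac{\cR_\eta(x,y)^2}{q(x,y)}\,dy\preceq\rho\Big[R^{-\alpha}+V^{-\alpha}\Big(\min\Big\{1,\frac{|x-\hat x|^2}{V^2}\Big\}+\rho\Big)\Big].
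\]
\end{lem}

\begin{proof}
Let $\nu$ be the L\'evy measure of hypothesis $0$ and put $\tilde m=m_\eta-z\partial_zm_\eta/\alpha$. This function is $O(\log n)$ and vanishes for $|z|\le V$. Integration by parts gives $A[m_\eta]G(u)=\int(G(u+z)-G(u))\tilde m(u,z)\,\nu(dz)$.

Let $S$ be the integral of $\tilde m(x+L_{s-},z)$ over $s\le1$ against the compensated jump measure of $L$. Its covariance with the martingale $P_{1-s}G_y(x+L_s)$ shows that $\cR_\eta(x,y)=\E[S\,G_y(x+L_1)]$. Since $\int G_y\,dy=1$, the first assertion follows. By \eqref{eq:dyson} with $N'=1$, both $P_1G_y(x)$ and $q(x,y)$ equal $G_y(x)+O(\rho\omega)$, so $P_1G_y(x)\le Cq(x,y)$. The Cauchy--Schwarz inequality now yields
\[
\int\frac{\cR_\eta^2}q\,dy\le C\,\E S^2=C\int_0^1\E\int\tilde m(x+L_s,z)^2\,\nu(dz)\,ds\preceq\rho V^{-\alpha}.
\]

For the last assertion we may assume $R\ge2V$. If $|u-\hat x|\le V$ and $|z|\le R/2$, then $m_\eta(u,z)=\alpha(1-\chi(z/V))Dg(0,z)$ with $g(z)=\psi(u-\hat x+z)-\psi(z)$. Hence $|\tilde m(u,z)|\le C|u-\hat x|V^{-1}\log n$ in this range. It follows that, for all $u$,
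\[
\int\tilde m(u,z)^2\nu(dz)\preceq\rho\big[R^{-\alpha}+V^{-\alpha}\min\{1,|u-\hat x|^2/V^2\}\big].
\]
Put $u=x+L_s$ and apply \eqref{eq:F1}.
\end{proof}

\section{Construction of the drift}\label{s:drift}

We now choose random pairs $(b_t,\eta_t)$ for the successive sampling intervals. The functions $b_t$ herd the process onto tracks, and $\eta_t$ has the shape $\psi$ around each track. This shape also distorts the jumps that arrive from elsewhere. We therefore pair each track with a decoy that carries the opposite shape. The two are exchanged by reversing one random sign, which a path arriving from elsewhere has never met.

\subsection{A multiscale flow}

For the \emph{levels} $j=1,\dots,J$ put
\[
\kappa=9^{-J-1},\qquad\ell_j=B^{J-j}V=9^{p_j},\qquad\tau_j=(9/\kappa)^jB\ell_j,\qquad T=B^3\tau_1.
\]
Then $\ell_1\asymp\e^{-1}B^{-2}$, $T\asymp\e^{-1}B^2\le n$, and $\tau_j/\tau_{j+1}=B\kappa/9$ is an integer. Levels with smaller index are called coarser. We work on the time interval $[0,T]$.

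The \emph{blocks} of level $j$ are the time intervals $[m\tau_j,(m+1)\tau_j)$. Its \emph{cells} are the space intervals $\ell_j[k-\frac12,k+\frac12)$, $k\in\bZ$. To each block $\beta$ we attach independent fair signs $\varsigma_\beta$ and $\sigma_{\beta,k}$, $k\in\bZ$. All these signs form the \emph{environment}.

Let $\vartheta$ be the convolution of $\bI_{[-1/2,1/2]}$ with a smooth probability density on $[-\kappa,\kappa]$. For a block $\beta$ of level $j$ define
\[
g_\beta(\ell_jx)=\frac{\ell_j}9\Big(x+\sum_k(8k+\sigma_{\beta,k})\,\vartheta(x-k-2\kappa\varsigma_\beta)\Big).
\]
This map is smooth, $1/9\le g_\beta'\le C$, and $|g_\beta-\id|\le\ell_j$. The value $g_\beta(\ell_jx)$ does not depend on $\sigma_{\beta,k}$ if $|x-k|\ge\frac12+3\kappa$. If $|x-k-2\kappa\varsigma_\beta|\le\frac12-\kappa$, then
\be\label{eq:ideal}
g_\beta(\ell_jx)=\ell_j\Big(k+\frac{x-k+\sigma_{\beta,k}}9\Big).
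\ee
The points not covered by this condition for any $k$ form the \emph{gaps} of $\beta$. The gaps for $\varsigma_\beta=1$ and for $\varsigma_\beta=-1$ are at distance $2\kappa\ell_j$ from each other. The \emph{ideal map} $\bar g_\beta$ is given by the right-hand side of \eqref{eq:ideal} on the whole cell $k$.

For $t=(m+s)\tau_j\in\beta$, $0\le s<1$, put $\Phi_t^j=(1-s)\,\id+sg_\beta$. Define
\[
\Phi_t=\Phi_t^1\circ\dots\circ\Phi_t^J,\qquad\text{and for integer }t\qquad b_t=\Phi_{(t+1)-}\circ\Phi_t^{-1}-\id.
\]
By the chain rule, $|\partial^l\Phi_t^{\pm1}|\le CV^{1-l}$ for $l\ge1$. Inside blocks $|\partial_t\partial^l\Phi_t^j|\le CB^{-1}V^{-l}$ for $l\ge0$. Hence $|\partial^lb_t|\le CB^{-1}V^{-l}$ for $l\ge0$, as required in \eqref{eq:adm}.

Let $\Q$ be the following \emph{reference law}. The noise is that of hypothesis $0$. On $[t,t+1)$ the drift is given by \eqref{eq:flow} with $b=b_t$, $a_s=0$ and an independent copy $W_t$ of $W$. The starting point $X_0$ is arbitrary, and all bounds will be uniform in it. Until the end of Section~\ref{s:laws}, expectations refer to $\Q$.

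With the process $U$ of the step $[t,t+1)$, put $Z_{t+s}=\Phi_t^{-1}(U_s)$ for $0\le s<1$. Thus $X_t=\Phi_t(Z_t)$ at integer times. The process $Z$ moves in three ways:
\begin{itemize}
\item Between integer times it makes jumps of size at most $C|\Delta L|$.
\item At time $t+1$ it is first moved to $\Phi_{(t+1)-}^{-1}(X_{t+1})$. This \emph{kick} equals $W_t/\Phi'_{(t+1)-}(Z_{(t+1)-})+O(1/V)$.
\item Then the maps $g_\beta$ of all blocks ending at $t+1$ are applied, from the finest to the coarsest.
\end{itemize}
The coarser blocks that end together with $\beta$ are called its \emph{companions}.

Let $O_\beta$ be the largest modulus of the accumulated jumps and kicks during $\beta$, including the kick at its end. The main terms of the kicks are bounded martingale differences, and the errors add up to $O(\tau_j/V)=o(\ell_j)$ on level $j$. By \eqref{eq:F1} and the inequalities of Azuma and Doob,
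\be\label{eq:O}
\Q(O_\beta>\kappa\ell_j/2)\le C\rho\tau_j\ell_j^{-\alpha}\ \text{ on level }j,\qquad
\E\min\{1,O_\beta^2/V^2\}\preceq\rho V^{1-\alpha}+V^{-1}\ \text{ on level }J.
\ee
Call $\beta$ \emph{loud} if $O_\beta>\kappa\ell_j/2$. During $\beta$ the finer maps move $Z$ by at most $\sum_{i>j}\ell_i\tau_j/\tau_i\le\kappa\ell_j/8$. So if $\beta$ is not loud, $Z$ stays at distance less than $\kappa\ell_j$ from its starting point until $g_\beta$ is applied.

\subsection{Concentration on tracks}

A \emph{box} is an interval $9^p[k-\frac12,k+\frac12)$ with $p,k\in\bZ$. Two boxes are nested or disjoint. A box of length $9^{p+1}$ consists of nine boxes of length $9^p$, which we number $-4,\dots,4$. The \emph{digit} of $z$ at position $p$ is the number of the box of length $9^p$ that contains $z$. On the cell $k$, an ideal map of level $j$ keeps the digits at positions $\ge p_j$, inserts $\sigma_{\beta,k}$ at position $p_j-1$, and moves the other digits down by one position.

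Every box of length at most $\ell_1$ carries a \emph{label} $\pm1$, initially $+1$. Each time the map of a block $\beta$ of level $j$ is applied, the labels are updated as follows. Boxes longer than $\ell_j$ keep their labels. The cell $k$ receives the label $\sigma_{\beta,k}$. If $|I|\le\ell_j$, the box $\bar g_\beta(I)$ receives the old label of $I$. All other boxes receive $+1$. The labels depend only on the environment.

For $p<p_1$, the digit of $z$ at position $p$ is \emph{correct} if it equals the label of the box of length $9^{p+1}$ that contains $z$. By construction, an ideal map inserts a correct digit, and every other digit stays correct or incorrect as it was. The \emph{anchor} $\zeta(I)$ of a box $I$ is the point of $I$ whose digits at the positions $p$ with $9^p<|I|$ are all correct. The anchors are our tracks.

A block $\beta$ of level $j$ is \emph{regular} if, until $g_\beta$ is applied, $Z$ stays in one interval $\ell_j[k-\frac12+4\kappa,k+\frac12-4\kappa]$. In this case $g_\beta$ acts on $Z$ as the ideal map. The block is \emph{clean} if it and its companions are regular, and the companions move no incorrect digit of $Z$ from position $p_j$ to $p_j-1$.

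\begin{lem}\label{lem:clean}
The expected number of blocks of level $j$ in $[0,T)$ that are not clean is at most $C(1+T\rho\ell_j^{-\alpha})\log n$.
\end{lem}

\begin{proof}
Say that a block of level $j$ \emph{starts well} if $Z$ starts at distance at least $5\kappa\ell_j$ from the set $\ell_j(\bZ+\frac12)$. Say that it \emph{ends well} if its map is applied at a point outside its gaps. A block that starts well and is not loud is regular, and it ends well.

If a block ends well, then by \eqref{eq:ideal} its map takes $Z$ to a distance at least $\ell_j/4$ from $\ell_j(\bZ+\frac12)$. An ideal coarser map has the form $z\mapsto z/9$ modulo $\ell_j\bZ$, and $9(\bZ+\frac12)\subset\bZ+\frac12$. So it divides this distance by at most nine. Since $9^{1-J}/4\ge5\kappa$, the next block starts well provided that the companions are regular.

Let $N_j$, $N_j'$ and $N_j''$ count the blocks of level $j$ that are not regular, do not start well, and are loud, respectively. A block that does not end well is either loud, or it does not start well and starts at distance less than $\kappa\ell_j$ from its gaps. Given the starting point, the last event has probability at most $1/2$, because $\varsigma_\beta$ is independent of that point. Therefore
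\[
N_j\le N_j'+N_j'',\qquad\E N_j'\le1+\sum_{i<j}\E N_i+\E N_j''+\tfrac12\E N_j'.
\]
By \eqref{eq:O} and induction on $j$, we get $\E N_j\le C(1+T\rho\ell_j^{-\alpha})$.

Finally, count the incorrect digits of $Z$ at positions in $[p_j,p_1)$ at the start of each block of level $j$. This number lies between $0$ and $C\log n$. If a block and its companions are regular, the number does not increase, and it decreases unless the block is clean. Hence at most $C(1+\sum_{i\le j}N_i)\log n$ blocks are not clean.
\end{proof}

For integer $t<T$ and $j<J$, let $E_j(t)$ be the event that $t\ge B^2\tau_j$ and that, for every $i\ge j$, all blocks of level $i$ that meet $[t-B^2\tau_i,t]$ are clean. These events increase with $j$. Lemma~\ref{lem:clean} gives
\be\label{eq:Ej}
\frac1T\sum_{t<T}\big(1-\Q(E_j(t))\big)\preceq\frac{\ell_j}T+\rho\ell_j^{1-\alpha}.
\ee
Let $\hat Z_t$ be the anchor of the cell of level $J$ that contains $Z_t$.

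\begin{lem}\label{lem:track}
On $E_j(t)$, all digits of $\hat Z_t$ at positions below $p_j$ are correct. Moreover,
\[
\E\big[\bI_{E_{J-1}(t)}\min\{1,|Z_t-\hat Z_t|^2/V^2\}\big]\preceq\rho V^{1-\alpha}+V^{-1}.
\]
\end{lem}

\begin{proof}
Let $j\le i<J$. During $[t-B^2\tau_{i+1},t]$ the blocks of level $i+1$ are clean, so the digits of $Z$ at positions $\ge p_{i+1}$ change only through ideal maps. The blocks of level $i$ are clean too, so every digit that enters the range $[p_{i+1},p_i)$ is correct. At least $B$ digits enter, and the range has only $\log_9B$ positions. Hence all digits of $Z_t$ at positions in $[p_J,p_j)$ are correct, which proves the first assertion.

During a clean block of level $J$ the point $\hat Z$ is constant. At its end the ideal maps take it to the new $\hat Z$, because only correct digits pass below position $p_J$. These maps divide $Z-\hat Z$ by at least nine. So on $E_{J-1}(t)$ we have $|Z_t-\hat Z_t|\le9^{-B}V+\sum_\beta O_\beta$, where the sum runs over the at most $B^2+1$ blocks of level $J$ that meet $[t-B^2\tau_J,t]$. Now apply \eqref{eq:O}.
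\end{proof}

\subsection{Tracks and decoys}

Fix an integer $t<T$ and write $\Phi=\Phi_t$. Let $j<J$ be a level with $t\ge\tau_j$, and let $\beta_j$ be its last block completed by time $t$. Let $I_{j,k}$ be the image of the cell $k$ of level $j$ under the ideal maps of the companions of $\beta_j$, if there are any.

The $I_{j,k}$, $k\in\bZ$, are disjoint boxes of a common length between $81\kappa\ell_j$ and $\ell_j$. They do not depend on the signs of $\beta_j$, and they are longer than $\ell_{j+1}$. The update rule shows that at time $t$ the box $I_{j,k}$ has the label $\sigma_{\beta_j,k}$, and that the labels of longer boxes do not depend on the signs of $\beta_j$. Put $\zeta_{j,k}=\zeta(I_{j,k})$.

Starting from $\eta^0=0$, define recursively
\[
\eta_{j,k}(y)=\chi\Big(\frac{\Phi^{-1}(y)-\zeta_{j,k}}{\kappa\ell_j}\Big)
\Big[\psi(y-\Phi(\zeta_{j,k}))-\eta^{j-1}(y)+\eta^{j-1}(\Phi(\zeta_{j,k}))\Big],\qquad
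\eta^j=\eta^{j-1}+\sum_k(\eta_{j,k}-\eta_{j,k}^*).
\]
Here $\eta_{j,k}^*$ is the function $\eta_{j,k}$ computed in the environment in which $\sigma_{\beta_j,k}$ is reversed. If $t<\tau_j$, put $\eta^j=0$. We call $\eta_{j,k}-\eta^*_{j,k}$ the \emph{term} $(j,k)$, and we set $\eta_t=\eta^{J-1}$.

\begin{lem}\label{lem:eta}
{\rm(a)} The term $(j,k)$ is supported in $\Phi(I_{j,k})$, and
\[
\eta^j(y)-\eta^j(\Phi(\zeta_{j,k}))=\psi(y-\Phi(\zeta_{j,k}))\qquad\text{if }|\Phi^{-1}(y)-\zeta_{j,k}|\le\kappa\ell_j.
\]
{\rm(b)} If $\eta$ is the sum of any collection of terms, then $(b_t,\eta)$ is admissible.\\
{\rm(c)} If $I_{j,k}$ contains an anchor $\zeta_{j-1,k'}$, then the term $(j,k)$ vanishes.
\end{lem}

\begin{proof}
(a) Let $I=I_{j,k}$. All labels are $\pm1$, so the offset of $\zeta(I)$ from the centre of $I$ is within $|I|/72$ of $\sigma_{\beta_j,k}|I|/9$. The cut-off has radius $2\kappa\ell_j\le2|I|/81$. Hence $\eta_{j,k}$ and $\eta^*_{j,k}$ are supported in the images of opposite halves of $I$, and both assertions follow.

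(b) Suppose that $\eta^{j-1}$ satisfies the derivative bounds in \eqref{eq:adm} in every environment. Then so does the square bracket, and the bracket is $O(\ell_j\log n)$ on the support of the cut-off. For $l\ge1$ the $l$-th derivative of the cut-off is $O(\ell_j^{-1}V^{1-l})$. So the terms of level $j$ satisfy the derivative bounds too, and their supports are disjoint. By induction, $\eta$ satisfies these bounds, and $\e|\eta|\le C\e\ell_1\log n\le C/B$.

(c) Under the assumption we have $\zeta_{j,k}=\zeta_{j-1,k'}$. By (a) on level $j-1$, the bracket vanishes on the support of the cut-off, so $\eta_{j,k}=0$. The assumption involves only labels of boxes longer than $I_{j,k}$. It therefore remains true when $\sigma_{\beta_j,k}$ is reversed, and $\eta_{j,k}^*=0$ as well.
\end{proof}

\section{Asymptotic equality of the two mixtures}\label{s:laws}

Under hypothesis $i$, draw the environment first. Given the environment, draw the drifts on the intervals $[t,t+1)$, $t<T$, independently, as in Proposition~\ref{prop:step} with $(b_t,\eta_t)$. Write $q_t$, $q_{i,t}$ and $\cR_{t,\eta}$ for the corresponding kernels, and put
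\[
S_t(\eta)=\frac{\cR_{t,\eta}(X_t,X_{t+1})}{q_t(X_t,X_{t+1})}.
\]
Let $\cG_t$ be generated by the environment, by $L$ up to time $t$ and by $W_0,\dots,W_{t-1}$. Let $\mathcal X$ be generated by $X_0,\dots,X_T$. Under $\Q$, the variable $X_{t+1}$ has the conditional density $q_t(X_t,\cdot)$ given $\cG_t$.

\subsection{The hidden terms}

Call the term $(j,k)$ \emph{hidden} at time $t$ if $Z_t\notin I_{j,k}$ and $|Z_u/\ell_j-k|\ge\frac12+4\kappa$ for all $u\in\beta_j$. Let $\bar\eta_t$ be the sum of the terms that are not hidden. It is $\cG_t$-measurable.

\begin{lem}\label{lem:hidden}
$\E\big(S_t(\eta_t)-S_t(\bar\eta_t)\mid\mathcal X\big)=0$.
\end{lem}

\begin{proof}
Suppose that $(j,k)$ is hidden. Reverse $\sigma_{\beta_j,k}$, keeping $L$, the $W$'s and all other signs. The maps of the levels finer than $j$ inside $\Phi$ move a point by at most $2\ell_{j+1}<\kappa\ell_j$. Hence, for each integer $t'\in\beta_j$, the maps $\Phi_{t'}$ and $\Phi_{(t'+1)-}$ are unchanged at the points $Z_{t'+s}$, $0\le s<1$. So the drift along the path is unchanged during $\beta_j$. Outside $\beta_j$, neither $\Phi$ nor the reference drift depends on the sign. By pathwise uniqueness, $X$ and $Z$ are unchanged on all of $[0,T]$.

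The reversal thus preserves $\Q$ and the event that $(j,k)$ is hidden. On this event it also preserves the sample and $b_t$, while it changes the sign of the term $(j,k)$. It follows that
\[
\E\big(\bI_{\{(j,k)\text{ hidden}\}}\,[S_t(\eta_{j,k}-\eta^*_{j,k})-S_t(0)]\ \big|\ \mathcal X\big)=0.
\]
Now sum over $(j,k)$, using that $S_t$ is affine. The partial sums are uniformly bounded by Lemma~\ref{lem:eta}(b) and Proposition~\ref{prop:step}, so dominated convergence applies.
\end{proof}

\subsection{The visible terms}

\begin{lem}\label{lem:visible}
$\E\big(\sum_{t<T}S_t(\bar\eta_t)\big)^2\preceq T\rho\,(\e^\alpha+\rho\e^{\alpha-1/2})$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:large} the summands are martingale differences, so it suffices to add their second moments.

Suppose that $E_j(t)$ holds. For $j\le i<J$, the block $\beta_i$ is clean. Let $k_i$ be the cell occupied during this block. The ideal maps at its end take $Z$ into $I_{i,k_i}$. The later blocks of level $i+1$ are clean, so $Z_t\in I_{i,k_i}$. All other terms of level $i$ are therefore hidden. By Lemma~\ref{lem:track} we have $\zeta_{i,k_i}=\hat Z_t$. By Lemma~\ref{lem:eta}(c), the terms $(i,k_i)$ with $i>j$ vanish.

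Thus $\bar\eta_t$ equals $\eta^j$ minus the hidden terms of the levels up to $j$. The boxes of these terms do not contain $Z_t$ and are at least as long as $I_{j,k_j}$, so they are disjoint from it. Hence $\bar\eta_t=\eta^j$ on $\Phi_t(I_{j,k_j})$. By Lemma~\ref{lem:eta}(a), the last bound of Lemma~\ref{lem:large} applies to $\bar\eta_t$ with $\hat x=\Phi_t(\hat Z_t)$ and $R=\ell_j/C$. Moreover $|X_t-\hat x|\le C|Z_t-\hat Z_t|$.

Use this with the smallest $j$ for which $E_j(t)$ holds. If there is none, use the general bound $\rho V^{-\alpha}$. With Lemma~\ref{lem:track} we obtain
\[
\E S_t(\bar\eta_t)^2\preceq\rho\Big[\ell_1^{-\alpha}+\sum_{j<J}\big(1-\Q(E_j(t))\big)\ell_{j+1}^{-\alpha}+\rho V^{1-2\alpha}+V^{-1-\alpha}\Big].
\]
By \eqref{eq:Ej}, the average over $t$ of the $j$-th summand is $\tO(\ell_j^{1-\alpha}/T+\rho\ell_j^{1-2\alpha})$. Since $V\le\ell_j\le\ell_1\le T$ and $\rho\ell_1^{1-\alpha}\le C$, this is $\tO(\ell_1^{-\alpha}+\rho V^{1-2\alpha})$. Finally, $\ell_1^{-\alpha}+V^{-1-\alpha}\preceq\e^\alpha$ and $V^{1-2\alpha}\preceq\e^{\alpha-1/2}$.
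\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Under hypothesis $i$, the joint law of the environment and the sample on $[0,T]$ has the following density with respect to their law under $\Q$:
\[
\Lambda_i=\prod_{t<T}(1+u_{i,t}),\qquad u_{i,t}=\frac{q_{i,t}}{q_t}(X_t,X_{t+1})-1.
\]
By Proposition~\ref{prop:step}, the $u_{i,t}$ are martingale differences with $|u_{i,t}|\preceq\e$ and $\E(u_{i,t}^2\mid\cG_t)\preceq\rho\e^2$. Note that $T\rho\e^2\preceq\e$. Put $\Sigma_i=\sum_tu_{i,t}$. The identity $\Lambda_i-1-\Sigma_i=\sum_tu_{i,t}\big(\prod_{t'<t}(1+u_{i,t'})-1\big)$ and the Burkholder--Rosenthal inequality give
\be\label{eq:lin}
\E(\Lambda_i-1-\Sigma_i)^2+\E\Sigma_i^4\preceq(T\rho\e^2)^2+T\rho\e^4\preceq T\rho\e^3.
\ee
The last bound of Proposition~\ref{prop:step} and the orthogonality of martingale differences give
\be\label{eq:rem}
\E\Big(\Sigma_1-\Sigma_0-\e\sum_{t<T}S_t(\eta_t)\Big)^2\preceq T\rho\e^3.
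\ee

The sample alone has the densities $\bar\Lambda_i=\E(\Lambda_i\mid\mathcal X)$. Their squared Hellinger distance satisfies
\[
H^2=\E\big(\bar\Lambda_1^{1/2}-\bar\Lambda_0^{1/2}\big)^2\le2\,\E(\bar\Lambda_1-\bar\Lambda_0)^2+\Q(\bar\Lambda_0<1/2).
\]
By \eqref{eq:lin} and the inequalities of Jensen and Markov, the last probability is $\tO(T\rho\e^3)$. For the first summand we use \eqref{eq:lin}, \eqref{eq:rem}, and Lemmas~\ref{lem:hidden} and~\ref{lem:visible}. Since $\e^3\le\e^{2+\alpha}$, we obtain
\[
H^2\preceq T\big(\rho\e^{2+\alpha}+\rho^2\e^{\alpha+3/2}\big),
\]
uniformly in the starting point.

Cover $[0,n]$ by at most $2n/T$ intervals of length $T$, and use independent copies of the construction on them. This defines $f_{0,n}$ and $f_{1,n}$. By successive conditioning, the Hellinger affinity of the two laws of the whole sample is at least $(1-\sup H^2/2)^{2n/T}$, where the supremum is over the starting points. Moreover,
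\[
\frac nT\sup H^2\le Cn^{C_0\delta}\big(n^{\alpha-(2+\alpha)r'}+n^{2\alpha-1-(\alpha+3/2)r'}\big).
\]
Both exponents in the bracket are negative exactly when $r'>r(\alpha)$. Since $C_0$ does not depend on $J$, the right-hand side tends to zero if $J$ is large enough. The affinity then tends to one, and the total variation distance tends to zero.

Finally, any estimator yields a test between the two mixtures, by choosing the nearer of $\alpha$ and $\alpha_n$. The two error probabilities of this test add up to at least $1-o(1)$. This gives the last assertion of the theorem.\hfill$\blacksquare$

\section{General Lipschitz perturbations}\label{s:lip}

It remains to prove Theorem~\ref{thm:lip}. Section~\ref{ss:count} used only that the increments of $X-L$ are bounded by $K/n$. The estimator $\hat\alpha(u)$ constructed there, now used for every value of $\tilde\alpha$, gives the upper bound.

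For the lower bound we return to the original scale and put
\[
u=n^{-2/(2+\alpha)},\qquad\e=\kappa n^{-\alpha/(2+\alpha)},\qquad c_n=cu^\e.
\]
Let $\tilde L$ arise from $L$ by replacing every jump $z$ with $|z|\le u$ by $\sgn(z)\,u\,(|z|/u)^{\alpha/(\alpha+\e)}$. Its L\'evy measure $\tilde\nu$ agrees on $[-u,u]$ with the stable L\'evy measure $\nu_n$ of parameters $(\alpha+\e,c_n)$, and elsewhere with $\nu$. Hence
\[
\int\big(\sqrt{d\tilde\nu}-\sqrt{d\nu_n}\big)^2\le C\e^2u^{-\alpha}=C\kappa^2.
\]
The Hellinger affinity of the corresponding Poisson measures of jumps on $[0,1]$ is $\exp(-\frac12\int(\sqrt{d\tilde\nu}-\sqrt{d\nu_n})^2)$. So the law of $\tilde L$ is within $C\kappa$ in total variation of the stable law with parameters $(\alpha+\e,c_n)$.

A jump $z$ with $|z|\le u$ has been changed by at most $C\e u\,(|z|/u)^{(1+\alpha)/2}$, and $\e u=\kappa/n$. The sum of $(|z|/u)^{(1+\alpha)/2}$ over these jumps in one sampling interval has mean at most $Cn^{-1}u^{-\alpha}\le Cn^{-1/3}$. By \eqref{eq:F3} with $M=6$, all $n$ increments of $\tilde L-L$ are bounded by $C\kappa/n$ with probability $1-O(1/n)$.

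On this event let $Y$ be the linear interpolation of $\tilde L-L$ between the sampling times, and otherwise let $Y=0$. For small $\kappa$ the paths of $Y$ are $K$-Lipschitz. The sample of $Y+L$ is then within $C\kappa+O(1/n)\le1/4$ in total variation of the sample of the unperturbed process with parameters $(\alpha+\e,c_n)$. This proves Theorem~\ref{thm:lip}.\hfill$\blacksquare$

\end{document}
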